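\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.54cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}

\title{Robustness of Online Duality-Driven Optimization\\ by a Single Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by the scheduling of devices in micro-grids, Schoot Uiterkamp, Gerards, and Hurink introduced Online Duality-Driven Optimization (ODDO), in which sequential decisions are derived from predicted Lagrange multipliers. Their main theorem bounds the loss of this method under submodular constraints when the multipliers are under-predicted. We give a short and self-contained proof of this theorem. The key idea is to inspect only the finished online solution. If one stage violated its share of the bound, a small transfer to another stage would improve the local objectives of both, which contradicts the decision made at the earlier of the two. This argument replaces the induction of the original proof and uses the submodular inequality once.
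\end{abstract}

\section{Introduction}

\subsection{Online scheduling with predicted multipliers}

A battery or electric vehicle in a micro-grid must be operated before the consumption of the rest of the day is known. Predicting this consumption in detail is difficult. Online valley filling therefore predicts only one number, the level up to which the total load should be filled \cite{GH}. Schoot Uiterkamp, Gerards, and Hurink \cite{ODDO} developed this idea into a general framework called Online Duality-Driven Optimization (ODDO). In this framework, one predicts the optimal Lagrange multipliers. At each stage, one then minimizes the corresponding term of the Lagrangian over all decisions that can still be completed to a feasible solution.

The main theoretical result on ODDO is \cite[Theorem~1]{ODDO}. It concerns increasing convex costs and submodular constraints, and it bounds the difference between the online and the optimal cost whenever no multiplier is over-predicted. The proof of this result is the subject of this article.

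\subsection{Existing analysis and related work}

The proof in \cite{ODDO} uses four lemmas. The first says that tight constraints are closed under union and intersection, and the second that Lagrangian solutions are monotone in the multipliers. The third attaches a tight set of past and present stages to every online decision that lies below its Lagrangian solution. The fourth shows by induction that no online decision lies above its Lagrangian solution. Its induction step merges the tight sets of the third lemma with a second family of tight sets, one for each future stage. We are not aware of another proof. Predicted dual variables are also analyzed in later work, e.g., for budgeted resource allocation \cite{An} and for laminar set cover and metrical task systems \cite{Coester}, but these models and guarantees are different.

Our proof builds on two known ideas. The first is the exchange property of base polyhedra \cite{Fujishige,Murota}, a standard tool in offline separable convex optimization (see, e.g., \cite{Groenevelt}). We include its usual proof by tight sets and claim no novelty for it. The second comes from the division of a resource among agents with single-peaked preferences. There, an efficient division never leaves one agent above and another below their preferred amounts, since a transfer would help both \cite{Sprumont} (see \cite{Bochet} for a model with restricted transfers). In our setting, the stages play the role of the agents.

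\subsection{Our contribution}

We prove \cite[Theorem~1]{ODDO} under its original assumptions by applying one exchange to the online solution. The optimal offline solution tells us which exchange to make. This simplifies the analysis in three ways:
\begin{enumerate}
\item No invariant is carried from stage to stage, and past and future stages need no separate treatment. The exchange argument uses the order of the stages only to say that one of two stages comes first.
\item One maximal tight set replaces the two families of tight sets. It occurs in a lemma that involves neither the costs nor the algorithm.
\item The Lagrangian solution for the predicted multipliers does not occur in the proof. Hence, we need neither its piecewise formula nor its monotonicity.
\end{enumerate}

Section~\ref{sec_frame} recalls the setting. Section~\ref{sec_rob} contains the theorem and its complete proof, which relies on no cited result. Section~\ref{sec_disc} discusses two by-products, and Section~\ref{sec_concl} concludes.

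\section{The ODDO-framework under submodular constraints}
\label{sec_frame}

This section collects the required definitions from \cite{ODDO} and illustrates them on a small instance.

\subsection{Problem formulation}

Let $\cT := \{1,\ldots,T\}$ be the set of stages. For $x = (x^t)_{t \in \cT} \in \mathbb{R}^T$ and $\cX \subseteq \cT$, we write $x[\cX] := \sum_{t \in \cX} x^t$, and we denote the $t$-th unit vector by $e^t$. Let $r : 2^{\cT} \to \mathbb{R}$ satisfy $r(\emptyset) = 0$ and be \emph{submodular}, i.e.,
\[
r(\cX \cup \cY) + r(\cX \cap \cY) \leq r(\cX) + r(\cY) \quad \text{for all } \cX,\cY \subseteq \cT.
\]
Its \emph{base polyhedron} is
\[
\cB(r) := \{ x \in \mathbb{R}^T \mid x[\cX] \leq r(\cX) \text{ for all } \cX \subseteq \cT, \ x[\cT] = r(\cT) \}.
\]
For every $x \in \cB(r)$, the entry $x^t$ lies in the interval $\cC^t := [r(\cT) - r(\cT \setminus \{t\}),\, r(\{t\})]$.

\begin{definition}
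An instance in the class $I_{\mathrm{sub}}$ asks to minimize $\sum_{t \in \cT} f^t(x^t)$ over $x \in \cB(r)$. Here, each cost function $f^t$ is increasing, strictly convex, and continuously differentiable on its domain, which is $\mathbb{R}$ or any other interval containing $\cC^t$.
\end{definition}

\subsection{Local Lagrangians}

We assign a multiplier $\mu_{\cX}$ to each set in $\cM := \{ \cX \subseteq \cT \mid 1 < |\cX| < T \}$ and a multiplier $\lambda$ to the equality constraint. Up to a term independent of the decision $\xi$, the \emph{local Lagrangian} of stage $t$ is
\begin{equation}
L^t(\xi,\mu,\lambda) := f^t(\xi) - \nu^t(\mu,\lambda)\,\xi,
\qquad \text{where } \nu^t(\mu,\lambda) := - \sum_{\cX \in \cM :\, t \in \cX} \mu_{\cX} - \lambda.
\label{eq_L}
\end{equation}
Its unique minimizer over $\cC^t$ is the \emph{local Lagrangian solution} $x^t(\mu,\lambda)$. Multipliers $(\mu^*,\lambda^*)$ are called \emph{optimal} if $x(\mu^*,\lambda^*) := (x^t(\mu^*,\lambda^*))_{t \in \cT}$ is an optimal solution to the instance. In particular, this vector lies in $\cB(r)$.

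\subsection{The online solution}

Given multipliers $(\mu,\lambda)$, ODDO visits the stages in increasing order. At stage $t$, it learns $f^t$ and chooses as its decision $\hat{x}^t(\mu,\lambda)$ the minimizer of $L^t(\cdot,\mu,\lambda)$ over
\[
\cC^t_{\mathrm{proj}} := \{ y^t \mid y \in \cB(r), \ y^s = \hat{x}^s(\mu,\lambda) \text{ for all } s < t \}.
\]
By construction, each of these sets is a nonempty compact subinterval of $\cC^t$, and the \emph{online solution} $\hat{x}(\mu,\lambda)$ lies in $\cB(r)$. For optimal multipliers, we have
\begin{equation}
\hat{x}(\mu^*,\lambda^*) = x(\mu^*,\lambda^*).
\label{eq_exact}
\end{equation}
Indeed, as long as ODDO has followed the feasible vector $x(\mu^*,\lambda^*)$, the next entry of this vector is available. It is then chosen, because it minimizes the local Lagrangian over all of $\cC^t$.

\subsection{An illustrative example}
\label{sec_toy}

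Take $T = 3$, $r(\cX) = \min(2|\cX|,3)$, and $f^t(\xi) = \xi^2$ on $[0,\infty)$. Thus, three units must be divided over three stages, each of which receives between $0$ and $2$ units. The optimal solution is $(1,1,1)$, with $\mu^* = 0$ and $\lambda^* = -2$. Under the prediction $\hat{\mu} = 0$, $\hat{\lambda} = -\frac{7}{2}$, every local Lagrangian has its minimum at $\frac{7}{4}$, and ODDO returns $(\frac{7}{4},\frac{5}{4},0)$.

The first two stages receive more than in the optimal solution. For both, the optimal and the online decision lie in the interval $[1,\frac{7}{4}]$, whose endpoints are the minimizers of the optimal and the predicted local Lagrangian. We show next that this holds in general.

\section{Robustness against under-prediction}
\label{sec_rob}

The following is the main theorem of \cite{ODDO}. As in that article, the statement presupposes that the inverse gradients on the right-hand side are defined.

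\begin{theorem}
\label{th_main}
Consider an instance in $I_{\mathrm{sub}}$ with optimal multipliers $(\mu^*,\lambda^*)$. If $(\hat{\mu},\hat{\lambda}) \leq (\mu^*,\lambda^*)$ componentwise, then
\begin{multline*}
\sum_{t \in \cT} f^t(\hat{x}^t(\hat{\mu},\hat{\lambda})) - \sum_{t \in \cT} f^t(\hat{x}^t(\mu^*,\lambda^*)) \\
\leq \sum_{t \in \cT} f^t\big((\nabla f^t)^{-1}(\nu^t(\hat{\mu},\hat{\lambda}))\big)
- \sum_{t \in \cT} f^t\big((\nabla f^t)^{-1}(\nu^t(\mu^*,\lambda^*))\big).
\end{multline*}
\end{theorem}

The proof needs one lemma, namely the classical exchange property. It says that a stage with a surplus relative to another feasible solution can pass a small amount to some stage with a deficit.

\begin{lemma}
\label{lemma_exchange}
Let $x,z \in \cB(r)$ and $x^j > z^j$. Then there is a stage $i$ with $x^i < z^i$ such that $x + \epsilon(e^i - e^j) \in \cB(r)$ for all sufficiently small $\epsilon > 0$.
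\end{lemma}

\begin{proof}
Call a set $\cX$ \emph{tight} if $x[\cX] = r(\cX)$. Since $\emptyset$ is tight, we can choose a set $\cS$ that is maximal among the tight sets not containing $j$. We have $z[\cS] \leq r(\cS) = x[\cS]$ and $z^j < x^j$, whereas $z[\cT] = x[\cT]$. Hence, $x^i < z^i$ for some $i \notin \cS \cup \{j\}$.

A transfer from $j$ to $i$ preserves $x[\cT]$, and it increases $x[\cX]$ only if $i \in \cX$ and $j \notin \cX$. It therefore suffices to show that no such set $\cX$ is tight. If it were, then
\[
x[\cS \cup \cX] = r(\cS) + r(\cX) - x[\cS \cap \cX] \geq r(\cS) + r(\cX) - r(\cS \cap \cX) \geq r(\cS \cup \cX).
\]
Thus, $\cS \cup \cX$ would be a tight set that contains $i$ but not $j$, contradicting the maximality of $\cS$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_main}]
We abbreviate
\[
x := \hat{x}(\hat{\mu},\hat{\lambda}), \quad
z := \hat{x}(\mu^*,\lambda^*), \quad
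u^t := (\nabla f^t)^{-1}(\nu^t(\hat{\mu},\hat{\lambda})), \quad
l^t := (\nabla f^t)^{-1}(\nu^t(\mu^*,\lambda^*)).
\]
By~\eqref{eq_L}, we have $\nu^t(\mu^*,\lambda^*) \leq \nu^t(\hat{\mu},\hat{\lambda})$, and so $l^t \leq u^t$. The strictly convex function $L^t(\cdot,\hat{\mu},\hat{\lambda})$ has derivative zero at $u^t$, so it strictly decreases when its argument moves toward $u^t$. The same holds for $L^t(\cdot,\mu^*,\lambda^*)$ and $l^t$.

By~\eqref{eq_exact}, the value $z^t$ minimizes $L^t(\cdot,\mu^*,\lambda^*)$ over the interval $\cC^t$, which also contains $x^t$. A small step from $z^t$ toward $x^t$ thus cannot be a step toward $l^t$. In other words, for all $t \in \cT$,
\begin{equation}
x^t > z^t \ \Longrightarrow \ l^t \leq z^t
\qquad \text{and} \qquad
x^t < z^t \ \Longrightarrow \ z^t \leq l^t.
\label{eq_side}
\end{equation}
We claim that, for all $j \in \cT$,
\begin{equation}
x^j > z^j \ \Longrightarrow \ l^j \leq z^j < x^j \leq u^j.
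\label{eq_key}
\end{equation}
In view of~\eqref{eq_side}, only the last inequality needs proof. Suppose that $x^j > z^j$ and $x^j > u^j$, and take the stage $i$ given by Lemma~\ref{lemma_exchange}. By~\eqref{eq_side}, we have $x^i < z^i \leq l^i \leq u^i$. For small $\epsilon > 0$, passing from $x$ to the feasible vector $y := x + \epsilon(e^i - e^j)$ therefore moves $x^i$ up toward $u^i$ and $x^j$ down toward $u^j$. Hence,
\begin{equation}
L^t(y^t,\hat{\mu},\hat{\lambda}) < L^t(x^t,\hat{\mu},\hat{\lambda}) \quad \text{for both } t = i \text{ and } t = j.
\label{eq_both}
\end{equation}
However, $y$ agrees with $x$ before stage $t = \min(i,j)$, so that $y^t \in \cC^t_{\mathrm{proj}}$. Thus, \eqref{eq_both} contradicts the choice of $x^t$ by ODDO, which proves~\eqref{eq_key}.

Since each $f^t$ is increasing, we obtain for all $t \in \cT$ that
\[
f^t(x^t) - f^t(z^t) \leq f^t(u^t) - f^t(l^t).
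\]
Indeed, if $x^t > z^t$, this follows from~\eqref{eq_key}. Otherwise, the left-hand side is nonpositive and the right-hand side is nonnegative. Summing over $t$ proves the theorem.
\end{proof}

\section{Discussion}
\label{sec_disc}

We record two by-products of the argument. Neither is needed for Theorem~\ref{th_main}.

\subsection{The comparison with the Lagrangian solution}

The central step of the original proof is the inequality $\hat{x}^t(\hat{\mu},\hat{\lambda}) \leq x^t(\hat{\mu},\hat{\lambda})$, derived in \cite[Appendix~A.2]{ODDO}.\footnote{The statement of \cite[Lemma~4]{ODDO} has $x^t(\mu^*,\lambda^*)$ on the right-hand side. The example in Section~\ref{sec_toy} shows that this is a misprint. The version given here is the one that is derived and used in that article.} It can be recovered from~\eqref{eq_key}. Let $\pi$ map each real number to the nearest point of $\cC^t$. This map is nondecreasing, with $\pi(l^t) = z^t$ and $\pi(u^t) = x^t(\hat{\mu},\hat{\lambda})$. If the online decision satisfies $x^t \leq z^t$, then $x^t \leq \pi(l^t) \leq \pi(u^t)$. Otherwise, \eqref{eq_key} gives $x^t = \pi(x^t) \leq \pi(u^t)$.

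\subsection{Multi-dimensional stages}

The authors of \cite[Section~3.2]{ODDO} suggest that their theorem might extend to stages with several variables. For separable costs, our proof gives such an extension. Keep the instance and its multipliers as in Section~\ref{sec_frame}, but partition $\cT$ into blocks that are decided one after another. For each block, ODDO minimizes the sum of its local Lagrangians over the choices that can still be completed to a vector in $\cB(r)$.

Equation~\eqref{eq_exact} holds for the same reason as before. Moreover, by~\eqref{eq_both}, the vector $y$ strictly improves the objective of the first block that contains $i$ or $j$, and it leaves all earlier blocks unchanged. This yields the same contradiction, so Theorem~\ref{th_main} remains valid. Our argument does not cover costs that are nonseparable within a block.

\section{Conclusions}
\label{sec_concl}

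We derived the robustness theorem for ODDO from two observations. First, no feasible transfer between two stages of an online solution can improve both local Lagrangians. Second, if the multipliers are under-predicted, the exchange property produces such a transfer from any stage that violates its share of the bound. Since the bound is unchanged, its specializations in \cite[Corollaries~1--3]{ODDO} follow as before.

\end{document}
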